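\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3.2cm]{geometry}

\numberwithin{equation}{subsection}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\He}{He}
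\DeclareMathOperator{\sinc}{sinc}

\title[Exact rates for smoothly weighted sums]{Exact convergence rates in the
central limit theorem for smoothly weighted sums of Bernoulli random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sums of a Bernoulli random field on $\Z^d$, weighted by a smooth
compactly supported kernel at scale $N$. The field has moments of all orders,
its physical dependence coefficients decay faster than any power, and its
spectral density does not vanish to infinite order at the origin. We prove
Edgeworth expansions of every order without a Cram\'er type condition. We
deduce that the Kolmogorov distance from the standardized sum to the normal law
is either equivalent to $cN^{-\nu}$ or smaller than every power of $N$, and we
find all the possible exponents $\nu$. If the dependence coefficients decay at a
quasi-analytic rate, only Gaussian fields fall in the second case for all
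kernels. This fails in every non-quasi-analytic class.
\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Goal of the paper}

For $n$ independent identically distributed (i.i.d.) summands with a third
moment, the Berry--Esseen theorem bounds the error in the central limit theorem
by a multiple of $n^{-1/2}$. For lattice summands this is the true order.
Otherwise the error may be much smaller. If Cram\'er's condition holds, all
moments are finite and $r\geq3$ is the first index for which the $r$th cumulant
is not zero, the true order is $n^{-(r-2)/2}$. Only normal summands give an
error smaller than every power of $n$ (see \cite{Ibr}).

We look for a description of this kind for the following random fields.

\begin{Definition}
A random field $X=(X_i)_{i\in\Z^d}$ is Bernoulli if
$X_i=f((\eps_{i-u})_{u\in\Z^d})$, where $f$ is measurable and the innovations
$\eps_u$ are i.i.d. It has finite range if $f$ depends on finitely many
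coordinates.
\end{Definition}

Vector valued innovations are allowed, since they can be coded by real ones.
All our fields are centered and not identically zero.

Giraudo \cite{Gir} obtained upper bounds on the error of normal approximation
for weighted sums of Bernoulli fields, and applied them to kernel regression
with fixed design. In that model the sums have the form
\begin{equation}\label{eq:SN}
 S_N=\sum_{i\in\Z^d}K\Big(\frac{i-y}{N}\Big)X_i,\qquad N\geq1,\quad y\in\R^d .
\end{equation}
We ask the converse question. \emph{Which rates actually occur for these sums,
and can a non-Gaussian field converge faster than every power of $N$?}

We answer it for smooth compactly supported kernels and for fields with all
moments and rapidly decaying dependence, whose spectral density is not flat at
the origin. Three features have no counterpart for unweighted i.i.d. sums.
First, the lattice obstruction disappears. Second, the exponents of $N$ need not
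be multiples of $d/2$. Third, a non-Gaussian field can converge faster than
every power for all kernels at once, and the Denjoy--Carleman criterion on the
dependence coefficients decides exactly when this is possible.

Most earlier work concerns upper bounds. For Bernoulli sequences, the rate
$n^{-1/2}$ is due to Jirak \cite{Jir16}; see \cite{LWZ} for non-stationary
sequences. The sharp polynomial dependence exponent for that rate, with examples
of slower convergence below it, is in \cite{Jir26}. Edgeworth expansions under
weak dependence were obtained by G\"otze and Hipp \cite{GH} under a conditional
Cram\'er condition, and Jirak, Wu and Zhao \cite{JWZ} described when a second
order expansion holds for Bernoulli sequences. For independent summands, the
idea that well spread weights can replace Cram\'er's condition goes back at
least to Albers, Bickel and van Zwet \cite{ABZ}; see also Klartag and Sodin
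\cite{KS}. Krishnapur and Yogeshwaran \cite{KY} showed that the growth exponent
of the \emph{variance} of a smooth linear statistic drops by even integers. We
know of no earlier classification of the rates of normal approximation for
Bernoulli fields, nor of a characterization of the Gaussian ones by these rates.

As in \cite{Gir}, we approximate by an $m$-dependent field. The main new step
is a bound on the characteristic function at high frequencies. For each
frequency we find a cube of side about $\sqrt N$, near the zero set of the
weights, on which the weights are small at that frequency and behave like a
polynomial of bounded degree. The innovations in this cube provide the required
smoothing.

Subsection~\ref{sub:back} contains the notation and the assumptions. The results
are stated in Subsection~\ref{sub:main}, together with examples and the
application to regression. They are proved in Section~\ref{sec:proofs}.

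\subsection{Background}\label{sub:back}

We use the following notation.
\begin{enumerate}[label=(N.\arabic*)]
\item For a vector $j$, $\norm j$ is the largest modulus of its coordinates. The
canonical basis of $\Z^d$ is $e_1,\dots,e_d$. The length of a multi-index
$\alpha$ is $|\alpha|$.
\item $\Phi$ and $\varphi$ are the standard normal distribution function and
density, and $\He_r=(-1)^r\varphi^{(r)}/\varphi$ is the $r$th Hermite
polynomial.
\item $\kappa_r(U)$ is the $r$th cumulant of $U$, and $\cum$ denotes a joint
cumulant.
\item A \emph{kernel} is a real function $K\in C_c^\infty(\R^d)$ which is not
identically zero. We put $\widehat K(\theta)=\int K(x)e^{-\ii\theta\cdot x}\dd x$.
\item The scale $N$ is real and tends to infinity. All asymptotic statements are
uniform in the centre $y$ of \eqref{eq:SN}. The symbol $O(N^{-\infty})$ means
$O(N^{-A})$ for every $A$. Constants $c,C>0$ never depend on $N$ or $y$.
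\end{enumerate}

The next definition is due to Wu \cite{Wu}; see \cite{EVW} for random fields.

\begin{Definition}
Let $X_j^*$ be obtained from $X_j$ by replacing $\eps_0$ with an independent
copy. The physical dependence coefficients are
$\delta_{j,p}=\norm{X_j-X_j^*}_p$.
\end{Definition}

We work under two assumptions.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $X_0$ has moments of all orders, and
$\Theta_k:=\sum_{j\in\Z^d}(1+\norm j)^k\delta_{j,2}$ is finite for each
$k\geq0$.
\item\label{A2} The spectral density
$g(\theta)=\sum_j\Cov(X_0,X_j)e^{\ii j\cdot\theta}$ does not vanish to infinite
order at $0$.
\end{enumerate}
Assumption \ref{A2} is weaker than the usual condition $\sigma^2:=g(0)>0$.
Assumption \ref{A1} is stronger than the moment and dependence conditions of
\cite{Gir}.

Decay faster than every power is measured as follows.

\begin{Definition}
Let $M=(M_k)_{k\geq0}$ be a positive log-convex sequence with $M_0=1$. The
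class $\mathcal B(M)$ consists of the Bernoulli fields satisfying \ref{A1} for
which there is a $C$ with $\Theta_k\leq C^{k+1}M_k$ for all $k$. It is called
quasi-analytic if
\begin{equation}\label{eq:DC}
 \sum_{k\geq1}M_{k-1}/M_k=+\infty .
\end{equation}
\end{Definition}

\begin{Example}\label{ex:M}
Let $M^{(a)}_k=\prod_{n=1}^kn\log^a(n+2)$. Then \eqref{eq:DC} holds for $a=1$
and fails for $a>1$. A field with all moments and
$\delta_{j,2}\leq C\exp(-c\norm j/\log(2+\norm j))$ belongs to
$\mathcal B(M^{(1)})$. This covers exponential decay. In the other direction,
optimizing over $k$ shows that every field in $\mathcal B(M^{(a)})$ satisfies
$\delta_{j,2}\leq C\exp(-c\norm j/\log^a(2+\norm j))$.
\end{Example}

\subsection{Main results}\label{sub:main}

Let $s_N^2=\Var S_N$. Under \ref{A1} and \ref{A2}, it is positive for large $N$
(see \eqref{eq:var}). We put
\[
 \Delta_N(K)=\sup_{x\in\R}\big|\PP\{S_N\leq xs_N\}-\Phi(x)\big|,\qquad
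 \lambda_r=\kappa_r(S_N/s_N).
\]
For an integer $R\geq3$, let $\Psi_{N,R}$ be the function vanishing at
$-\infty$ whose Fourier--Stieltjes transform is
\begin{equation}\label{eq:psi}
 \psi_{N,R}(t)=e^{-t^2/2}\sum_{l=0}^R\frac{q(t)^l}{l!},\qquad
 q(t)=\sum_{r=3}^R\lambda_r\frac{(\ii t)^r}{r!}.
\end{equation}
It is obtained by expanding \eqref{eq:psi}, then replacing $e^{-t^2/2}$ with
$\Phi(x)$ and $(\ii t)^ne^{-t^2/2}$ with $-\He_{n-1}(x)\varphi(x)$ for
$n\geq1$.

\begin{Theorem}\label{thm:edge}
Let $X$ be a Bernoulli field satisfying \ref{A1} and \ref{A2}, and let $K$ be a
kernel. For every $A\geq1$ and every integer $R\geq3(A+d)$,
\[
 \sup_{x\in\R}\big|\PP\{S_N\leq xs_N\}-\Psi_{N,R}(x)\big|=O(N^{-A}).
\]
\end{Theorem}

The field may take only two values here. Some regularity of $K$ is needed: for
the indicator of a cube and an integer valued field, the law of $S_N$ has an
atom of mass at least $cN^{-d/2}$.

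To describe the possible rates, define, with $n$ and $k$ integers,
\[
 E_d=\Big\{\frac{nd}2+k:\ n\geq1,\ k\geq0\Big\},\qquad
 E_d^+=\Big\{\frac{nd}2+k:\ n\geq1,\ k\geq0,\ k\neq1\Big\}.
\]

\begin{Theorem}\label{thm:exact}
Let $X$ be a Bernoulli field satisfying \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item For each kernel $K$, either $\Delta_N(K)=O(N^{-\infty})$, in which case we
put $\nu(X,K)=+\infty$, or there are $\nu(X,K)\in E_d$ and $c(X,K)>0$ such that
\[
 \Delta_N(K)\sim c(X,K)\,N^{-\nu(X,K)} .
\]
If $\sigma>0$, a finite exponent belongs to $E_d^+$.
\item Let $\nu(X)=\min_K\nu(X,K)$. Given any kernel $K_0$, some convex
combination $K_1$ of finitely many translates of $K_0$ satisfies
$\nu(X,K_1)=\nu(X)$. It can be chosen so that, for each kernel $K$,
$\nu(X,K+tK_1)=\nu(X)$ for all but finitely many $t\in\R$.
\end{enumerate}
Conversely, each element of $E_d$ equals $\nu(X)$ for some field of finite range
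satisfying \ref{A1} and \ref{A2}. For the elements of $E_d^+$ one can take
$\sigma>0$.
\end{Theorem}

The exponent and the constant are given in \eqref{eq:nu} and \eqref{eq:const}.

\begin{Remark}
Suppose $\sigma>0$. Then $\nu(X,K)=d/2$ if and only if both $\int K^3$ and
$\sum_{j,j'}\E[X_0X_jX_{j'}]$ are non-zero. In all other cases
$\Delta_N(K)=O(N^{-\min\{d,\,d/2+2\}})$. For $d=3$, the exponents which occur
with $\sigma>0$ are $3/2$, $3$, $7/2$ and all multiples of $1/2$ from $9/2$ on.
The exponents $5/2$ and $4$ occur only when $\sigma=0$, and $2$ never occurs.
\end{Remark}

We now decide when the convergence can be faster than every power.

\begin{Theorem}\label{thm:rigid}
Let $d\geq1$ and let $M$ be positive and log-convex with $M_0=1$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that \eqref{eq:DC} holds. Then every $X\in\mathcal B(M)$
satisfies \ref{A2}, and $\nu(X)=+\infty$ if and only if $X$ is a Gaussian field.
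\item Suppose that \eqref{eq:DC} fails. Then $\mathcal B(M)$ contains a field
with $\sigma=1$ such that $X_0$ is not Gaussian and
$\Delta_N(K)=O(N^{-\infty})$ for every kernel $K$.
\end{enumerate}
\end{Theorem}

By Example~\ref{ex:M}, the characterization in (i) holds for fields with all
moments and decay $\exp(-c\norm j/\log\norm j)$. It fails for the decay
$\exp(-c\norm j/\log^a\norm j)$ when $a>1$.

For fields of finite range, the moments follow from the rate. We do not know
whether this remains true for infinite range.

\begin{Corollary}\label{cor:finite}
Let $X$ be a square integrable Bernoulli field of finite range. If
$\Delta_N(K)=O(N^{-\infty})$ for every kernel $K$, then $X$ is Gaussian.
\end{Corollary}

In these two characterizations it is not enough to test product kernels. The
following example is modelled on the known counterexamples to Cram\'er--Wold
theorems on algebraic sets; see \cite{CFR}.

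\begin{Example}
Let $d\geq2$ and $(v_1,\dots,v_4)=(0,e_1,e_2,e_1+e_2)$. Take a non-zero
$\chi\in C_c^\infty(\R^4)$, so small that
$\varphi^{\otimes4}+(\partial_1\partial_4-\partial_2\partial_3)\chi$ is a
probability density. Let $\eps_u=(\eps_{u,1},\dots,\eps_{u,4})$ have this
density. Its characteristic function equals $\exp(-\frac12\sum_lt_l^2)$ on the
cone $t_1t_4=t_2t_3$. For $X_i=\sum_l\eps_{i-v_l,l}$ and finitely supported
weights,
\[
 \sum_ib_iX_i=\sum_u\sum_{l=1}^4b_{u+v_l}\,\eps_{u,l}.
\]
Product weights $b_i=\prod_q\beta_q(i_q)$ satisfy
$b_{u+v_1}b_{u+v_4}=b_{u+v_2}b_{u+v_3}$, so these sums are exactly normal. This
includes all sums over rectangles. Yet $X$ is not Gaussian. Otherwise Cram\'er's
decomposition theorem would make every linear form in $\eps_0$ normal. This is
impossible, since the density of $\eps_0$ agrees with $\varphi^{\otimes4}$
outside a compact set but not everywhere.
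\end{Example}

Finally, consider the regression model of \cite{Gir}, with observations
$G(i/n)+X_i$ for $i\in\{1,\dots,n\}^d$ and the estimator
\[
 G_n(x)=\frac{\sum_i(G(i/n)+X_i)K\big((x-i/n)/h_n\big)}
 {\sum_iK\big((x-i/n)/h_n\big)} .
\]
The kernels used there are bounded below on their support. Take instead a
symmetric probability density $K\in C_c^\infty(\R^d)$, and let $x\in(0,1)^d$,
$h_n\to0$ and $nh_n\to\infty$. For large $n$, $G_n(x)-\E G_n(x)$ is a positive
multiple of \eqref{eq:SN} with $N=nh_n$ and $y=nx$. Under \ref{A1} and
\ref{A2}, the Kolmogorov distance from the standardized estimator to $\Phi$ is
therefore equivalent to $c(X,K)(nh_n)^{-\nu(X,K)}$ whenever the exponent is
finite.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:edge}}

We work on the product space, with shifts $T^u$ such that
$\eps_v\circ T^u=\eps_{v+u}$. For real $m\geq0$, let
$\G_m=\sigma(\eps_u,\norm u\leq m)$ and $\eta(m)=\sum_{\norm j>m}\delta_{j,2}$.
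Reveal the innovations outside the cube one at a time. The martingale difference
of $X_0$ produced by $\eps_u$ has norm at most $\delta_{-u,2}$, hence
\begin{equation}\label{eq:eta}
 \norm{X_0-\E[X_0\mid\G_m]}_2\leq\eta(m).
\end{equation}

\subsubsection*{Step 1: the cumulants}
For $r\geq2$ and $j=(j_2,\dots,j_r)\in(\Z^d)^{r-1}$, let
$c_r(j)=\cum(X_0,X_{j_2},\dots,X_{j_r})$.

\begin{Lemma}\label{lem:decay}
Under \ref{A1}, for each $r\geq2$ there is a $C_r$ such that for all $k\geq0$,
\[
 \sum_j(1+\norm j)^k|c_r(j)|\leq C_r^{k+1}\Theta_{k+dr}.
\]
\end{Lemma}

\begin{proof}
Let $j\neq0$ and $m=\norm j/(2r)$. In some coordinate direction, the points
$0,j_2,\dots,j_r$ split into two groups separated by a gap of at least
$\norm j/(r-1)>2m$. If each $X_i$ is replaced by $\E[X_0\mid\G_m]\circ T^i$, the
two groups become independent and the cumulant vanishes. H\"older's inequality
gives $|\cum(U_1,\dots,U_r)|\leq C_r\norm{U_1}_2\prod_{l\geq2}\norm{U_l}_{2r}$.
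By multilinearity and \eqref{eq:eta}, we get $|c_r(j)|\leq C_r\eta(m)$. Thus
\[
 \sum_{j\neq0}(1+\norm j)^k|c_r(j)|\leq
 C_r\sum_{v\in\Z^d}\delta_{v,2}\sum_{\norm j<2r\norm v}(1+\norm j)^k
 \leq C_r(4r)^{k+dr}\Theta_{k+dr}.
\]
The term $j=0$ is absorbed because $\Theta_{k+dr}\geq\Theta_0>0$.
\end{proof}

Let $\Pi_r=\{\theta\in(\R^d)^r:\theta_1+\dots+\theta_r=0\}$, with the
permutation invariant measure
$\dd\theta=(2\pi)^{-d(r-1)}\dd\theta_2\cdots\dd\theta_r$. The polyspectrum of
order $r$ (see \cite{Bri}) is
\[
 g_r(\theta)=\sum_jc_r(j)\exp\Big(\ii\sum_{l=2}^rj_l\cdot\theta_l\Big),
 \qquad\theta\in\Pi_r .
\]
In particular $g_2(-\theta,\theta)=g(\theta)$. By Lemma~\ref{lem:decay}, all
derivatives of $g_r$ are bounded. Moreover $g_r$ is symmetric in
$\theta_1,\dots,\theta_r$, since it is the sum of
$\cum(X_{i_1},\dots,X_{i_r})\exp(\ii\sum_li_l\cdot\theta_l)$ over the $r$-tuples
modulo translations. Let $Q_{r,k}$ be the homogeneous part of degree $k$ of its
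Taylor series at $0$. It is symmetric too. We put
\[
 \Lambda_{r,k}(K)=\int_{\Pi_r}Q_{r,k}(\theta)\prod_{l=1}^r\widehat K(\theta_l)
 \dd\theta .
\]
The next expansion is of the same type as the one in \cite{KY} for $r=2$.

\begin{Lemma}\label{lem:cum}
Under \ref{A1}, for all integers $r\geq2$ and $J\geq1$,
\[
 \kappa_r(S_N)=\sum_{k<J}\Lambda_{r,k}(K)N^{d-k}+O(N^{d-J}).
\]
\end{Lemma}

\begin{proof}
For $z=(z_2,\dots,z_r)$, let $K_z(x)=K(x)\prod_{l\geq2}K(x+z_l)$. Then
\[
 \kappa_r(S_N)=\sum_jc_r(j)\sum_{i\in\Z^d}K_{j/N}\Big(\frac{i-y}N\Big).
\]
The functions $K_z$ vanish outside a fixed compact set, and each of their
derivatives is bounded uniformly in $z$. By the Poisson summation formula, the
inner sum is $N^d\int K_{j/N}+O(N^{-\infty})$, uniformly in $j$ and $y$. Fourier
inversion then gives
\[
 \kappa_r(S_N)=N^d\int_{\Pi_r}g_r(\theta/N)\prod_{l=1}^r\widehat K(\theta_l)
 \dd\theta+O(N^{-\infty}).
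\]
Since $\widehat K$ decays rapidly, Taylor's formula for $g_r$ concludes.
\end{proof}

\subsubsection*{Step 2: approximation by bounded local orthogonal summands}
Order $\Z^d$ lexicographically and put
\[
 P_u=\E[\,\cdot\mid\eps_v,v\leq u]-\E[\,\cdot\mid\eps_v,v<u].
\]
These are mutually orthogonal projections, and by independence they commute with
$\E[\,\cdot\mid\G_m]$. For a centered function $U$ of finitely many innovations,
the sum $\sum_uP_uU$ telescopes to $U$. By density, $\sum_uP_uU=U$ for every
centered $U\in\mathbb L^2$.

Let $Z_j=P_0X_j=\E[X_j-X_j^*\mid\eps_v,v\leq0]$. For $p\geq2$ we have
$\norm{Z_j}_p^p\leq\delta_{j,p}^p\leq\delta_{j,2}(2\norm{X_0}_{2p-2})^{p-1}$.
Thus $\norm{Z_j}_p$ decays faster than any power of $\norm j$, and the series
\[
 X_i=\sum_jZ_j\circ T^{i-j},\qquad D_\alpha:=\sum_j\frac{j^\alpha}{\alpha!}Z_j
\]
converge absolutely in every $\mathbb L^p$, $p<\infty$.

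By orthogonality, $g(\theta)=\norm{\sum_je^{\ii j\cdot\theta}Z_j}_2^2$. So
\ref{A2} means that some $D_\alpha$ is not zero. Let $\mu$ be the least length
of such an $\alpha$. The first non-zero Taylor term of $g$ is the non-negative
polynomial $\norm{\sum_{|\alpha|=\mu}\theta^\alpha D_\alpha}_2^2$, which is
positive almost everywhere. Lemma~\ref{lem:cum} and Plancherel's formula give
\begin{equation}\label{eq:var}
 s_N^2\sim\Lambda_{2,2\mu}(K)N^{d-2\mu},\qquad
 \Lambda_{2,2\mu}(K)=\int\norm{F_\infty(x)}_2^2\dd x>0,
\end{equation}
where $F_\infty(x)=\sum_{|\alpha|=\mu}\partial^\alpha K(x)D_\alpha$.

Fix $A\geq1$ and an integer $J>2A+d+\mu$. Let $b(x)=K((x-y)/N)$. Taylor's
formula with integral remainder yields, for every $j\in\Z^d$,
\begin{equation}\label{eq:taylor}
 \sum_{u\in\Z^d}\Big|b(u+j)-\sum_{|\alpha|<J}\frac{j^\alpha}{\alpha!}
 \partial^\alpha b(u)\Big|\leq C\norm j^JN^{d-J}.
\end{equation}
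Let $V$ be the finite dimensional space spanned by the $D_\alpha$ with
$|\alpha|<J$. Define $F_N\colon\R^d\to V$ by
\[
 F_N(x)=\sum_{\mu\leq|\alpha|<J}N^{\mu-|\alpha|}\partial^\alpha K(x)D_\alpha .
\]
It vanishes outside the support of $K$, each of its derivatives is bounded
uniformly in $N$, and it converges uniformly to $F_\infty$. Write
$x_u=(u-y)/N$. Since $S_N=\sum_{u,j}b(u+j)Z_j\circ T^u$, inequality
\eqref{eq:taylor} gives, for each $p<\infty$,
\begin{equation}\label{eq:red}
 \Big\lVert N^\mu S_N-\sum_uF_N(x_u)\circ T^u\Big\rVert_p=O(N^{-2A}).
\end{equation}

Now let $m=N^\gamma$, where $0<\gamma\leq1/(25(d+1))$, so that
$m^{d+1}\leq N^{1/25}$. The norm $\norm{Z_j-\E[Z_j\mid\G_m]}_2$ is at most
$\eta(m/2)$ if $\norm j\leq m/2$, by \eqref{eq:eta}, and it is always at most
$\delta_{j,2}$. Hence $\norm{U-\E[U\mid\G_m]}_2=O(N^{-\infty})$ for each fixed
$U\in V$. For $U$ in a fixed orthonormal basis of $V$, put
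\[
 \widetilde U=P_0\Big(\max\big\{-m,\min\{m,\E[U\mid\G_m]\}\big\}\Big).
\]
Then $\widetilde U$ is $\G_m$-measurable, $|\widetilde U|\leq2m$ and
$\norm{\widetilde U}_p\leq2\norm U_p$. Since $P_0U=U$ and $U$ has all moments,
$\norm{U-\widetilde U}_2=O(N^{-\infty})$. By interpolation the same holds in
every $\mathbb L^p$, $p<\infty$. Extend $U\mapsto\widetilde U$ linearly to $V$
and define
\[
 Y_u=\widetilde{F_N(x_u)}\circ T^u,\qquad w_u=\norm{F_N(x_u)}_2,\qquad
 W_N=\sum_uY_u .
\]
For large $N$, we have obtained the following properties.
\begin{enumerate}[label=(P.\arabic*)]
\item\label{P1} $Y_u$ is a function of the $\eps_v$ with $\norm{v-u}\leq m$.
Since $P_uY_u=Y_u$, the $Y_u$ are centered and orthogonal.
\item\label{P2} $\norm{Y_u}_2\geq w_u/2$ and $|Y_u|\leq Cmw_u$. Moreover
$w_u\leq C$, and at most $CN^d$ of the $w_u$ are non-zero.
\item\label{P3} $\norm{N^\mu S_N-W_N}_p=O(N^{-2A})$ for every $p<\infty$. By
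\eqref{eq:var}, $\Var W_N$ is of exact order $N^d$.
\end{enumerate}

\subsubsection*{Step 3: the characteristic function}
We need two tools.
\begin{enumerate}[label=(T.\arabic*)]
\item\label{T1} Let $U$ be a sum of $n$ random variables bounded by $a$, having
a dependency graph of maximal degree $D$. By \cite[Theorem~9.1.7]{FMN},
$|\kappa_r(U)|\leq2^{r-1}r^{r-2}n(D+1)^{r-1}a^r$ for all $r\geq1$. Suppose that
the summands are indexed by distinct sites, and that each depends only on the
innovations within distance $m\geq1$ of its site. Then $D+1\leq(5m)^d$, so
\begin{equation}\label{eq:FMN}
 |\kappa_r(U)|\leq r!\,n\rho^r,\qquad\rho=2e(5m)^da .
\end{equation}
For $\rho|t|\leq1/2$, analytic continuation gives
$\E e^{\ii tU}=\exp(\sum_r\kappa_r(U)(\ii t)^r/r!)$, hence
\begin{equation}\label{eq:cf}
 |\E e^{\ii tU}|\leq\exp\big(-\tfrac12t^2\Var U+2n\rho^3|t|^3\big).
\end{equation}
These bounds also apply conditionally on any set of innovations.
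\item\label{T2} Let $F$ be the distribution function of a centered random
variable, with characteristic function $\phi$. Esseen's smoothing inequality
\cite[Section~XVI.3]{Fel} gives, for all $t_0>0$,
\[
 \sup|F-\Psi_{N,R}|\leq\frac1\pi\int_{-t_0}^{t_0}
 \frac{|\phi(t)-\psi_{N,R}(t)|}{|t|}\dd t+\frac{24}{\pi t_0}\sup|\Psi_{N,R}'|.
\]
\end{enumerate}

\begin{Lemma}\label{lem:high}
For large $N$,
\[
 |\E e^{\ii tW_N}|\leq
 \begin{cases}
 \exp(-cN^dt^2)&\text{if }|t|\leq N^{-1/8},\\
 \exp(-cN^{1/6})&\text{if }N^{-1/8}\leq|t|\leq N^A.
 \end{cases}
\]
\end{Lemma}

\begin{proof}
In the first range, apply \eqref{eq:cf} to $W_N$, with $n\leq CN^d$ and
$\rho\leq CN^{1/25}$. We have $\rho|t|\to0$, and the ratio of the cubic term to
the quadratic one is at most $CN^{3/25-1/8}$, which tends to $0$.

Let now $N^{-1/8}\leq|t|\leq N^A$. The constants below do not depend on $t$. Put
\[
 L=\sqrt N,\qquad h=N^{-1/6}/|t|,\qquad\text{so that }N^{-A-1}\leq h\leq N^{-1/24}.
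\]
For $z\in\R^d$, let $\omega(z)$ be the maximum of $\norm{F_N((x-y)/N)}_2$ over
the real cube $\norm{x-z}\leq L$. The function $\omega$ is continuous and
vanishes far from $y$. Its maximum is bounded below independently of large $N$,
because $F_N\to F_\infty\not\equiv0$. We can therefore choose $z$ with
$\omega(z)=h$. Let $B=\{u\in\Z^d:\norm{u-z}\leq L\}$. Then $w_u\leq h$ on $B$,
and we claim that
\begin{equation}\label{eq:many}
 w_u\geq h/2\quad\text{for at least $cL^d$ sites $u\in B$.}
\end{equation}

Indeed, fix an integer $k>2A+2$. The function $x\mapsto F_N((z+Lx-y)/N)$ has
derivatives of order $k$ bounded by $CN^{-k/2}$. For large $N$, it is therefore
within $h/10$, on $[-1,1]^d$, of a $V$-valued polynomial of degree less than
$k$. The supremum norm of this polynomial lies between $9h/10$ and $11h/10$. By
the equivalence of norms in finite dimension, its Lipschitz constant is at most
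$Ch$. So its norm is at least $3h/5$ on a subcube of $[-1,1]^d$ of side $c$.
This proves \eqref{eq:many}.

Let $\mathcal H=\sigma(\eps_v,\norm{v-z}>L-m)$. By \ref{P1}, the $Y_u$ with
$u\notin B$ are $\mathcal H$-measurable. With $U=\sum_{u\in B}Y_u$, it follows
that
\[
 |\E e^{\ii tW_N}|\leq\E\big|\E[e^{\ii tU}\mid\mathcal H]\big| .
\]
Write $U=U'+U''$, where $U'$ collects the sites with $\norm{u-z}\leq L-2m$. The
sum $U''$ has at most $CmL^{d-1}$ terms. Each is bounded by $Cmh$ and is
conditionally independent of all but $Cm^d$ of the others. Hence
\[
 \Var(U''\mid\mathcal H)\leq Cm^{d+3}L^{d-1}h^2=o(L^dh^2).
\]
The sum $U'$ is independent of $\mathcal H$. By \ref{P1}, \ref{P2} and
\eqref{eq:many}, its variance is at least $cL^dh^2$. The triangle inequality
gives $\Var(U\mid\mathcal H)\geq cL^dh^2$ almost surely.

We apply \eqref{eq:cf} conditionally on $\mathcal H$, with $n\leq CL^d$ and
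$\rho|t|\leq Cm^{d+1}h|t|\leq CN^{1/25-1/6}$. This yields
\[
 \big|\E[e^{\ii tU}\mid\mathcal H]\big|\leq
 \exp\big(-cL^dN^{-1/3}+CL^dN^{3/25-1/2}\big).
\]
Since $3/25-1/2<-1/3$ and $L^d\geq N^{1/2}$, the lemma follows.
\end{proof}

\subsubsection*{Step 4: conclusion}
Let $\overline W_N=W_N/(N^\mu s_N)$, with cumulants $\overline\lambda_r$ and
characteristic function $\overline\phi$. Let $\phi$ be the characteristic
function of $S_N/s_N$. By \ref{P3}, $|\phi(t)-\overline\phi(t)|\leq C|t|N^{-2A}$.
So replacing $\phi$ with $\overline\phi$ in \ref{T2}, with $t_0=N^A$, costs
$O(N^{-A})$.

By \eqref{eq:var} and \eqref{eq:FMN},
\begin{equation}\label{eq:lbar}
 |\overline\lambda_r|\leq Cr!\,N^d\big(Cm^{d+1}N^{-d/2}\big)^r
 \qquad\text{for all }r\geq1.
\end{equation}
Thus $\overline\lambda_r=O(N^{-3/8})$ for each $r\geq3$. Also
$\overline\lambda_1=0$ and $\overline\lambda_2\to1$, so each moment of
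$\overline W_N$ is bounded. Together with \ref{P3}, this shows that
\begin{equation}\label{eq:ldiff}
 \lambda_r-\overline\lambda_r=O(N^{-2A})\qquad\text{for each fixed }r.
\end{equation}

Let $|t|\leq\log N$. As $m^{d+1}N^{-d/2}\leq N^{-2/5}$ and $R\geq3(A+d)$, the
terms of order $r>R$ in the cumulant series of $\overline\phi$ add up to
$O(|t|N^{-A})$, by \eqref{eq:lbar}. Using \eqref{eq:ldiff} for the other terms,
we get
\[
 \overline\phi(t)=\exp\big(-t^2/2+q(t)+O(|t|N^{-A})\big).
\]
Moreover $|q(t)|\leq C|t|N^{-3/8}(\log N)^R$, so $|q(t)|^{R+1}=O(|t|N^{-A})$. It
follows that
\[
 |\overline\phi(t)-\psi_{N,R}(t)|\leq C|t|e^{-t^2/2}N^{-A},\qquad|t|\leq\log N.
\]

For $\log N\leq|t|\leq N^A$, Lemma~\ref{lem:high} gives
$|\overline\phi(t)|\leq e^{-ct^2}+e^{-cN^{1/6}}$, while
$|\psi_{N,R}(t)|\leq Ce^{-t^2/4}$. This range contributes $O(N^{-\infty})$ to
the integral in \ref{T2}. Since $\Psi'_{N,R}$ is bounded uniformly in $N$,
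Theorem~\ref{thm:edge} follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\subsubsection*{Part (i)}
For $r\geq3$, let $k_r$ be the least $k$ with $\Lambda_{r,k}(K)\neq0$, and
$k_r=+\infty$ if there is none. Put
\begin{equation}\label{eq:nu}
 \nu_r=\frac{(r-2)d}2+k_r-r\mu,\qquad\nu=\inf_{r\geq3}\nu_r .
\end{equation}
By Lemma~\ref{lem:cum} and \eqref{eq:var}, we have $\lambda_r=O(N^{-\infty})$ if
$k_r=+\infty$. Otherwise
\[
 \lambda_r\sim\ell_rN^{-\nu_r},\qquad
 \ell_r=\Lambda_{r,k_r}(K)\,\Lambda_{2,2\mu}(K)^{-r/2}\neq0 .
\]
On the other hand, \eqref{eq:lbar} and \eqref{eq:ldiff} give
$\lambda_r=O(N^{-(r-2)d/2+r(d+1)\gamma}+N^{-2A})$, where $\gamma$ can be taken
arbitrarily small and $A$ arbitrarily large. Hence $k_r\geq r\mu$. Consequently
$\nu_r\in E_d\cup\{+\infty\}$ and
\begin{equation}\label{eq:nur}
 \nu_r\geq(r-2)d/2 .
\end{equation}

If $\nu=+\infty$, then $\sup|\Psi_{N,R}-\Phi|=O(N^{-\infty})$ for each $R$, and
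Theorem~\ref{thm:edge} gives $\Delta_N(K)=O(N^{-\infty})$.

If $\nu$ is finite, the set $I=\{r:\nu_r=\nu\}$ is finite and non-empty, by
\eqref{eq:nur}. Apply Theorem~\ref{thm:edge} with $A=\nu+1$ and $R$ large. The
terms with $l\geq2$ in \eqref{eq:psi} contribute $O(N^{-2\nu})$. Therefore
$N^\nu\Delta_N(K)$ converges to
\begin{equation}\label{eq:const}
 c(X,K)=\sup_{x\in\R}\varphi(x)\Big|\sum_{r\in I}\frac{\ell_r}{r!}
 \He_{r-1}(x)\Big|,
\end{equation}
which is positive because the Hermite polynomials are linearly independent. So
$\nu(X,K)=\nu$.

If $\sigma>0$, then $\mu=0$. The average of a point of $\Pi_r$ over all
permutations is $0$, so a symmetric linear form on $\Pi_r$ vanishes. Thus
$Q_{r,1}=0$ and $k_r\neq1$, and a finite exponent belongs to $E_d^+$.

\subsubsection*{Part (ii)}
We use the following lemma.

\begin{Lemma}\label{lem:detect}
Let $r\geq2$, let $Q$ be a non-zero symmetric polynomial on $\Pi_r$, and let
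$\Lambda(K)=\int_{\Pi_r}Q(\theta)\prod_l\widehat K(\theta_l)\dd\theta$. For each
kernel $K_0$, some convex combination $K_1$ of $r$ translates of $K_0$ satisfies
$\Lambda(K_1)\neq0$.
\end{Lemma}

\begin{proof}
Let $z_1=0$ and $z_2,\dots,z_r\in\R^d$. Then
$\Lambda(\sum_la_lK_0(\cdot-z_l))$ is a homogeneous polynomial in
$a_1,\dots,a_r$. By symmetry, its coefficient of $a_1\cdots a_r$ is
\[
 r!\int_{\Pi_r}Q(\theta)\prod_{l=1}^r\widehat{K_0}(\theta_l)\,
 e^{-\ii\sum_lz_l\cdot\theta_l}\dd\theta .
\]
As a function of $(z_2,\dots,z_r)$, this is a non-zero multiple of the Fourier
transform of $Q\prod_l\widehat{K_0}(\theta_l)$. The latter is a product of
non-zero real analytic functions on $\Pi_r$, so it is not identically zero.
Hence the coefficient is non-zero for some $z_2,\dots,z_r$. Finally, a non-zero
homogeneous polynomial cannot vanish on the whole simplex.
\end{proof}

The minimum defining $\nu(X)$ exists because $E_d\cup\{+\infty\}$ is well
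ordered. If it is infinite, take $K_1=K_0$. Otherwise there is a pair $(r,k)$
with $Q_{r,k}\neq0$ and $(r-2)d/2+k-r\mu=\nu(X)$. By \eqref{eq:nu}, every kernel
at which $\Lambda_{r,k}$ does not vanish has exponent $\nu(X)$.
Lemma~\ref{lem:detect} provides such a kernel $K_1$. Then
$t\mapsto\Lambda_{r,k}(K+tK_1)$ is a polynomial with leading coefficient
$\Lambda_{r,k}(K_1)\neq0$, so it has finitely many roots.

\subsubsection*{The converse}
Let $\nu=(r-2)d/2+k$ with $r\geq3$ and $k\geq0$. Choose $R\geq r$ with
$(R-1)d/2>\nu$. There is a pair $(\xi,\zeta)$ with all moments, whose joint
cumulants of order at most $R$ are those of a standard Gaussian pair, except
that
\[
 \cum(\underbrace{\xi,\dots,\xi}_{r-1},\zeta)=\tau\neq0 .
\]
To see this, let $m_\iota(\tau)$, $|\iota|\leq R$, be the mixed moments
prescribed by these cumulants. They are polynomials in $\tau$. Let $\chi_\iota$
be the basis of polynomials of degree at most $R$ which is dual to the monomials
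in $\mathbb L^2([0,1]^2)$, extended by zero outside $[0,1]^2$. For small $\tau$,
the function
$\varphi^{\otimes2}+\sum_\iota(m_\iota(\tau)-m_\iota(0))\chi_\iota$ is a
probability density with the required moments.

Let $\eps_u=(\xi_u,\zeta_u)$ be independent copies of this pair. Put
$(\nabla_q\xi)_i=\xi_{i-e_q}-\xi_i$ and
\[
 X=\nabla^\alpha\xi+\nabla^\beta\zeta,\qquad|\beta|=|\alpha|+k .
\]
This field has finite range and satisfies \ref{A1}. It satisfies \ref{A2}
because $g$ is a non-zero trigonometric polynomial. Summation by parts writes
$S_N$ as a sum of independent terms, in which the coefficients of $\xi_u$ and
$\zeta_u$ are the forward differences of $b$ at $u$ of orders $\alpha$ and
$\beta$. Hence $s_N^2$ is of exact order $N^{d-2|\alpha|}$, the cumulants of
$S_N$ of orders $3,\dots,R$ other than $r$ vanish, and
\[
 \kappa_r(S_N)=r\tau N^{d-r|\alpha|-k}
 \Big(\int(\partial^\alpha K)^{r-1}\partial^\beta K+o(1)\Big).
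\]
By \eqref{eq:nur}, the orders larger than $R$ have exponents larger than $\nu$.
So $\nu(X,K)\geq\nu$, with equality when the integral is not zero.

Up to a non-zero factor, this integral is the functional of
Lemma~\ref{lem:detect} for
\[
 Q(\theta)=\sum_{l=1}^r\theta_l^\beta\prod_{l'\neq l}\theta_{l'}^\alpha .
\]
It remains to choose $\alpha$ and $\beta$ so that $Q\not\equiv0$ on $\Pi_r$.
\begin{itemize}
\item If $k\neq1$, take $\alpha=0$ and $\beta=ke_1$. Then $\sigma>0$. For $k=0$
we have $Q=r$. For $k\geq2$, the value of $Q$ at $(2e_1,-e_1,-e_1,0,\dots,0)$ is
$2^k+2(-1)^k\neq0$.
\item If $k=1$ and $d\geq2$, take $\alpha=e_1$ and $\beta=2e_2$. Let the first
coordinates of $\theta_1,\dots,\theta_r$ be $1,\dots,1,1-r$, the second ones
$1,-1,0,\dots,0$, and all others zero. Then $Q(\theta)=2(1-r)\neq0$.
\end{itemize}
For $d=1$ the first case suffices, since $E_1=E_1^+$. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

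\subsubsection*{Part (i)}
We use the Denjoy--Carleman theorem \cite[Theorem~19.11]{Rud} in the following
form. Let $M'$ be a positive log-convex sequence satisfying \eqref{eq:DC}. If
$H\in C^\infty(\R)$ satisfies $\sup|H^{(k)}|\leq C^{k+1}M'_k$ and $H^{(k)}(0)=0$
for all $k\geq0$, then $H\equiv0$.

Let $X\in\mathcal B(M)$ and $r\geq2$, and suppose that $Q_{r,k}=0$ for all $k$.
Fix $\theta\in\Pi_r$ and put $H(t)=g_r(t\theta)$. All derivatives of $H$ vanish
at $0$, and Lemma~\ref{lem:decay} gives $\sup|H^{(k)}|\leq C^{k+1}M_{k+dr}$. The
shifted sequence $M'_k=M_{k+dr}$ is log-convex and satisfies \eqref{eq:DC}.
Hence $g_r\equiv0$, that is, $c_r\equiv0$.

For $r=2$ this is impossible, since $c_2(0)=\Var X_0>0$. So \ref{A2} holds.

If $X$ is Gaussian, then $\Delta_N(K)=0$. Conversely, suppose that
$\nu(X)=+\infty$. By \eqref{eq:nu}, $\Lambda_{r,k}(K)=0$ for all $r\geq3$, all
$k$ and all kernels $K$. Lemma~\ref{lem:detect} gives $Q_{r,k}=0$, and therefore
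$c_r\equiv0$ for every $r\geq3$. Each finite linear combination of the $X_i$
then has the moments of a normal law, so it is normal.

\subsubsection*{Part (ii)}
We use the classical infinite product from the proof of the Denjoy--Carleman
theorem. Let $\Sigma$ be the finite sum in \eqref{eq:DC} and let
$p_n=M_{n-1}/(\Sigma M_n)$, so that $\sum_np_n=1$. With $\sinc t=(\sin t)/t$,
put
\[
 H(t)=\sinc^2(t/2)\prod_{n\geq1}\sinc(p_nt).
\]
Keeping the first $k$ factors of the product, we obtain
\begin{equation}\label{eq:H}
 |H(t)|\leq4\Sigma^kM_k|t|^{-k-2}\qquad\text{for all }k\geq0,\ t\neq0.
\end{equation}
The function $H$ is the characteristic function of a sum of independent uniform
variables. This sum has an even density $\chi$ supported in $[-2,2]$, which is
smooth by \eqref{eq:H}. Let $a_j=(-1)^jH(j)$ for $j\in\Z$. By Poisson summation,
\[
 \sum_{j\in\Z}a_je^{\ii j\theta}=2\pi\sum_{n\in\Z}\chi(\theta+\pi+2\pi n),
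\]
which vanishes for $|\theta|<\pi-2$. Hence
\begin{equation}\label{eq:vanish}
 \sum_{j\in\Z}j^ka_j=0\qquad\text{for all }k\geq0 .
\end{equation}

Let the $\zeta_u$ be standard normal and the $\xi_u$ be symmetric signs, all
independent. Define
\[
 X_i=\zeta_i+\sum_{j\in\Z}a_j\xi_{i-je_1}.
\]
Log-convexity gives $M_k\geq M_1^k$, so \eqref{eq:H} shows that
$X\in\mathcal B(M)$. By \eqref{eq:vanish}, $\sigma=1$. Since $a_0=1$, we have
$\kappa_4(X_0)=-2\sum_ja_j^4\neq0$, and $X_0$ is not Gaussian. Finally,
\[
 S_N=\sum_ub(u)\zeta_u+\sum_u\Big(\sum_ja_jb(u+je_1)\Big)\xi_u .
\]
Inequality \eqref{eq:taylor} holds for every $J\geq1$. Combined with
\eqref{eq:vanish}, it gives $\sum_u|\sum_ja_jb(u+je_1)|=O(N^{-\infty})$. Thus
each cumulant of $S_N$ of order at least $3$ is $O(N^{-\infty})$, and
Theorem~\ref{thm:edge} yields $\Delta_N(K)=O(N^{-\infty})$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
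Take $y=0$. Since $g$ is a non-zero trigonometric polynomial,
$0<s_N\leq CN^{d/2}$ for large $N$. The assumption therefore implies
$\PP\{|S_N|>N^d\}=O(N^{-\infty})$ for each kernel.

Choose $K$ equal to $x^\alpha$ near the origin, and let $S_N^*$ be obtained from
$S_N$ by resampling $\eps_0$. Only finitely many differences $X_j-X_j^*$ are
non-zero. So for large $N$,
\[
 S_N-S_N^*=N^{-|\alpha|}U_\alpha,\qquad U_\alpha=\sum_jj^\alpha(X_j-X_j^*).
\]
Thus $\PP\{|U_\alpha|>2N^{d+|\alpha|}\}=O(N^{-\infty})$, and $U_\alpha$ has all
moments. By polynomial interpolation, each $X_j-X_j^*$ is a linear combination
of the $U_\alpha$. Hence $\norm{X_0}_p\leq\sum_j\delta_{j,p}<+\infty$ for every
finite $p$. The field belongs to $\mathcal B(M)$ with $M_k\equiv1$, and
Theorem~\ref{thm:rigid}~(i) applies.
\end{proof}

\end{document}
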